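# A de Finetti Theorem for Reflected Ergodic Diffusions, Uniformly in the Sampling Frequency

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider a stationary scalar diffusion on a compact interval with reflecting endpoints, bounded drift and a positive Lipschitz diffusion coefficient. It is observed at $n$ times that are $\Delta\le 1$ apart. We prove that once their order is forgotten, the observations are within $C/\sqrt{n\Delta}$ in total variation of an i.i.d. sample from an explicit random density. The constant $C$ depends on neither $n$ nor $\Delta$. For $\Delta\to0$ and $n\Delta\to\infty$, this yields necessary and sufficient conditions for uniform central limit theorems at the rate $\sqrt{n\Delta}$. The empirical process indexed by a countable, $L^2$-bounded class converges weakly if and only if the uniform error of an i.i.d. sample of size $n$ over that class is $o_P(1/\sqrt{n\Delta})$. The centred kernel estimator of the invariant density, with a compactly supported Lipschitz kernel and bandwidth $h\to0$, converges weakly to its Gaussian limit, uniformly on interior intervals, if and only if $\Delta\log(1/h)/h\to0$.

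*Mathematics Subject Classification:* 60J60, 60G09, 60F17, 62G07.

*Keywords and Phrases:* Ergodic diffusions, discrete observations, de Finetti theorem, loop measure, uniform convergence.

## 1 Introduction

Many estimators for an ergodic diffusion
$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s \tag{1.1}$$
make no use of the order of the observations $X_0,X_\Delta,\dots,X_{(n-1)\Delta}$. Examples are the empirical distribution function, the kernel estimator
$$\tilde f_{n,h}(x)=\frac1{nh}\sum_{i=0}^{n-1}K\Big(\frac{x-X_{i\Delta}}h\Big) \tag{1.2}$$
of the invariant density $f$, and drift estimators built from (1.2) and its derivative. In this paper we determine, up to a small error in total variation, the joint law of all such statistics. Throughout, $t=n\Delta$ is the time horizon.

For continuous observations on $[0,t]$ the theory is well developed. Van Zanten [20] proved a uniform central limit theorem for the empirical density and derived the behaviour of kernel estimators from it. Van der Vaart and Van Zanten [18] then showed that an $L^1$-bounded class of functions is Donsker as soon as its Gaussian limit is tight.

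Discrete observations are treated in [20] by comparing sums with integrals. This forces a balance between $n$, $\Delta$ and $h$: the uniform central limit theorem for (1.2) is obtained when $\Delta\sqrt n/h^3\to0$. Later work, such as Nishiyama [16] and Amorino and Gloter [1], gives sampling conditions and rates for particular estimators. When $\Delta$ is fixed, one compares with independent data instead, as Neumann [15] does for kernel estimators.

We show that a single approximation covers all frequencies and all symmetric statistics. We work with a uniformly elliptic diffusion on $[0,1]$ with reflecting endpoints, the setting of Gobet, Hoffmann and Reiss [8]. Our main result is that, for an explicit random function $g$,
$$\{X_0,X_\Delta,\dots,X_{(n-1)\Delta}\}\ \approx\ \{n\text{ independent draws from the density } fg\}, \tag{1.3}$$
with an error of at most $C/\sqrt t$ in total variation, for every $n$ and every $\Delta\le1$ (see theorem 3.1). All the serial dependence is carried by $g$. To first order, $g-1$ is a Gaussian process of size $1/\sqrt t$. We then use (1.3) to obtain sampling conditions that are necessary as well as sufficient, both for empirical processes (see theorem 3.3) and for the kernel estimator (see theorem 3.4).

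Relation (1.3) is a finite de Finetti theorem for the shuffled data. On a continuous space, the general theorem of Diaconis and Freedman [4] represents $o(\sqrt n)$ out of $n$ exchangeable variables as an approximate mixture of i.i.d. variables. Here all $n$ are represented. That shuffling can bring a law within bounded divergence of a product measure was shown by Bai and Hsing [3] and Jiao, Wu and Xu [10] for independent pairs, and by Han and Niles-Weed [9] for independent variables with different laws. In our setting the dependence extends over about $1/\Delta$ consecutive observations, and this number may be arbitrarily large compared with $t$.

The proof starts from a classical idea. A Markov path together with a Poisson collection of loops is described exactly by a squared Gaussian process; see Dynkin [6], Le Jan [13] and, for point processes, McCullagh and Møller [14]. The difficulty is to remove the loops, whose number is unbounded as $\Delta\to0$. We show that the path can absorb all of them at a total cost of order $1/\sqrt t$. For this we use Nummelin's splitting [17], together with the stacks and the ordering of loops that are familiar from Wilson's algorithm [21].

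## 2 Model assumptions

Let $b$ be bounded and measurable on $[0,1]$ and let $\sigma$ be positive and Lipschitz. The process $X$ is the stationary solution of (1.1) with instantaneous reflection at $0$ and $1$. Its invariant measure $\mu$ has distribution function $F$ and density
$$f(x)\propto\sigma^{-2}(x)\exp\int_0^x\frac{2b(y)}{\sigma^2(y)}\,dy .$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $b$ and $\sigma$, and on the kernel $K$ where one is involved.

The Dirichlet form of $X$ is $\frac12\int\sigma^2(\psi')^2d\mu$. Let $0=\lambda_0<\lambda_1\le\cdots$ be its eigenvalues and $\varphi_0=1,\varphi_1,\dots$ its eigenfunctions, orthonormal in $L^2(\mu)$. The min-max principle and Bessel's inequality for the form give
$$\lambda_k\ge ck^2,\qquad \sum_{k\ge1}\frac{(\varphi_k(x)-\varphi_k(y))^2}{\lambda_k}\le C|x-y|. \tag{2.1}$$

Let $p_s(x,y)=\sum_ke^{-s\lambda_k}\varphi_k(x)\varphi_k(y)$ be the transition density relative to $\mu$. The process $F(X)$ has generator $(a\psi')'$ with $a$ bounded away from $0$ and $\infty$. Extend $a$ to an even, $2$-periodic function and fold the line onto $[0,1]$. Aronson's Gaussian bounds [2] then give
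$$c\,s^{-1/2}e^{-C|x-y|^2/s}\le p_s(x,y)\le C\,s^{-1/2}e^{-c|x-y|^2/s},\qquad 0<s\le4. \tag{2.2}$$
Since $\lambda_1>0$, it follows that
$$\sup_{x,y}|p_s(x,y)-1|\le Cs^{-1/2}e^{-cs},\qquad s>0. \tag{2.3}$$

## 3 Main results

We first define the random density. Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables. Let $\chi>0$ be independent of them, with $\chi^2$ chi-squared on $2n+3$ degrees of freedom. Put
$$Z=\sum_{k\ge1}\frac{\zeta_k\varphi_k}{\sqrt{e^{\Delta\lambda_k}-1}},\qquad \Psi=\frac Z\chi,\qquad g=\Big(\sqrt{1-\|\Psi\|_2^2}+\Psi\Big)^2, \tag{3.1}$$
where $\|\cdot\|_2$ is the norm of $L^2(\mu)$. If $\|\Psi\|_2>1$ we put $g=1$. Since $\int\Psi\,d\mu=0$, the function $fg$ is a probability density. Given $g$, let $U_1,\dots,U_n$ be independent with density $fg$.

Braces denote multisets, and $d$ is the total variation distance between laws.

**Theorem 3.1.** *Under the assumptions of section 2 there is a constant $C$ such that for all $n\ge1$ and $0<\Delta\le1$,*
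$$d\big(\{X_0,X_\Delta,\dots,X_{(n-1)\Delta}\},\ \{U_1,\dots,U_n\}\big)\le\frac C{\sqrt{n\Delta}} .$$

The proof is given in section 4.1. The variances in (3.1) have a simple explanation. For fixed $\Delta$, the asymptotic variance of $n^{-1/2}\sum_i\varphi_k(X_{i\Delta})$ is $1+2/(e^{\Delta\lambda_k}-1)$. Independent sampling supplies the first term and $g$ the second. Drawing $n$ points from the empirical density of the continuous path would give $1+2/(\Delta\lambda_k)$ instead.

A first consequence is that guarantees for independent data, if they hold in a small neighbourhood of $f$, carry over to the diffusion.

**Corollary 3.2.** *Let $\Delta\le1$ and $t=n\Delta\ge2$. For every permutation invariant Borel set $A\subseteq[0,1]^n$,*
$$P\big((X_0,\dots,X_{(n-1)\Delta})\in A\big)\le\sup_q\int_A\prod_{i=1}^nq(y_i)\,dy+\frac C{\sqrt t},$$
*where $q$ ranges over the continuous probability densities with $\|q/f-1\|_\infty\le C\sqrt{(\log t)/t}$.*

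We now turn to uniform central limit theorems. By (2.1), the Gaussian process
$$G=\sum_{k\ge1}\sqrt{2/\lambda_k}\,\zeta_k\varphi_k$$
has continuous paths. It is the counterpart in our model of the limit in theorem 3.2 of [20]. Let $\tilde\mu_n$ be the empirical measure of the $n$ observations, and let $\mathbb P_n$ be that of $n$ independent draws from $\mu$. We write $\|\nu\|_{\mathcal F}=\sup_{\psi\in\mathcal F}|\int\psi\,d\nu|$. Weak convergence is understood as in [19].

**Theorem 3.3.** *Let $\Delta_n\to0$ and $n\Delta_n\to\infty$, and let $\mathcal F$ be countable and bounded in $L^2(\mu)$. Then $\sqrt{n\Delta_n}(\tilde\mu_n-\mu)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit if and only if*
$$\sqrt{n\Delta_n}\,\|\mathbb P_n-\mu\|_{\mathcal F}\xrightarrow{P}0. \tag{3.2}$$
*In that case the limit is $\psi\mapsto\int\psi G\,d\mu$.*

If $\mathcal F$ is Donsker for independent observations, then (3.2) holds however slowly $\Delta_n$ tends to $0$. Larger classes have a genuine threshold. For instance, on the Hölder ball of order $s<1/2$ the i.i.d. error has the classical order $n^{-s}$, so the exact condition is $n^{1-2s}\Delta_n\to0$. Corollary 3.2 and theorem 3.3 are proved in section 4.2.

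**Theorem 3.4.** *Let $K$ be a Lipschitz probability density with compact support and let $I\subset(0,1)$ be a compact interval of positive length. Suppose that $\Delta_n\to0$, $n\Delta_n\to\infty$ and $h_n\to0$. Then $\sqrt{n\Delta_n}(\tilde f_{n,h_n}-E\tilde f_{n,h_n})$ converges weakly in $\ell^\infty(I)$ to $fG$ if and only if*
$$\frac{\Delta_n\log(1/h_n)}{h_n}\to0. \tag{3.3}$$

See section 4.3 for the proof.

**Remark 3.5.** If $f$ is twice continuously differentiable and $K$ is symmetric, the bias is negligible when $h_n^2\sqrt{n\Delta_n}\to0$. For $\Delta_n=n^{-\alpha}$ with $0<\alpha<1$, this is compatible with (3.3) exactly when $\alpha>1/5$. The conditions of theorem 3.8 of [20] require $\alpha>5/7$. That paper, however, treats an open and possibly unbounded state space, which we do not. We also make no claim that the rate in theorem 3.1 is optimal.

## 4 Proofs

### 4.1 Proof of theorem 3.1

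Replacing $X$ by $F(X)$, we may assume that $\mu$ is Lebesgue measure. Put
$$p=p_\Delta,\qquad\theta_k=e^{-\Delta\lambda_k},\qquad m=\lceil\Delta^{-1/2}\rceil,\qquad\delta=m/\sqrt n .$$
Then $1\le m^2\Delta\le4$. We have to prove the bound $C\delta$, so we may assume that $\delta$ is smaller than any given constant. By (2.1),
$$\sum_{k\ge1}\frac{\theta_k}{1-\theta_k}\le\sum_{k\ge1}\frac1{\Delta\lambda_k}\le Cm^2. \tag{4.1}$$

We first give the sampled chain $m$ regeneration states. We then compare the conditionally i.i.d. sample with a path plus loops. Finally we remove the loops.

**Marks.** Divide $[0,1]$ into consecutive cells $J_1,\dots,J_m$ of length $1/m$. By (2.2) there is a constant $\varepsilon\in(0,1/2]$ such that
$$p(x,y)=r(x,y)+\varepsilon m\sum_{k=1}^m1_{J_k}(x)1_{J_k}(y),\qquad 0\le r\le Cm,\qquad\int r(x,y)\,dy=1-\varepsilon. \tag{4.2}$$
Write $x_i=X_{i\Delta}$, and call the move from $x_i$ to $x_{i+1}$ step $i$. If both points lie in $J_k$, give this step the *mark* $k$ with probability $\varepsilon m/p(x_i,x_{i+1})$, using an independent coin revealed at time $(i+1)\Delta$. Given the past and $x_i\in J_k$, step $i$ is then marked with probability $\varepsilon$. If it is, $x_{i+1}$ is uniform on $J_k$ and independent of the past.

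Let $\omega$ be the infinite sequence of points and marks. Put $\omega[l]=\{x_0,\dots,x_{l-1}\}$, which is empty for $l\le0$. Let $V_k(l)$ be the number of marks $k$ on the steps between these $l$ points. The successive marks form an irreducible Markov chain $Y_0,Y_1,\dots$ on $\{1,\dots,m\}$. Its invariant law is uniform, because every mark has long-run frequency $\varepsilon/m$.

We shall use the following device twice. Let $T$ be a stopping time with $X_T$ in the closure of $J_k$, and let $i$ be the first integer with $i\Delta\ge T$. We say that the *trial* at $T$ succeeds if step $i+1$ has mark $k$. The outcome is known by time $T+3\Delta$. Since $\Delta\le(i+1)\Delta-T\le2\Delta$, the lower bound in (2.2) shows that the conditional probability of success is at least $c$.

**Lemma 4.1.** *For every starting point and every $l\ge1$,*
$$P\big(\min_kV_k(l)<cl/m\big)\le Cm^2/l,$$
*and $\tau=\min\{l:V_1(l)\ge1\}$ satisfies $E\tau\le Cm^2$. In the stationary case, $\operatorname{Var}V_1(l)\le Cl$.*

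*Proof.* For the first assertion we may take $l/m^2$ large. Let $L_s^y$ be the local time of $X$ relative to $\mu$. In natural scale, $X$ is a folded Brownian motion run at a speed bounded away from $0$ and $\infty$. Brownian local time is continuous, and positive in the interior of the range. Hence $P_x(\inf_yL_1^y\ge c)\ge c$ for all $x$. By the Markov property and Chebyshev's inequality for the binomial law, there is a constant $c_1$ such that
$$\inf_yL^y_{(l-1)\Delta}\ge c_1l/m^2 \tag{4.3}$$
outside an event of probability $Cm^2/l$.

Fix $y\in J_k$. Let $T_1$ be the first visit to $y$, and $T_{j+1}$ the first visit from time $T_j+3\Delta$ on. Local time at $y$ grows only during the intervals $[T_j,T_j+3\Delta]$. Its increments there are i.i.d. with mean $\int_0^{3\Delta}p_s(y,y)\,ds\le C/m$ and, by Kac's moment formula, second moment at most $C/m^2$.

Take $M=\lceil c_2l/m\rceil$ with $c_2$ small. By Chebyshev's inequality, outside an event of probability $C/M$, we have $L^y_{T_M+3\Delta}<c_1l/m^2$ and at least $cM$ of the trials at $T_1,\dots,T_M$ succeed. Together with (4.3) this gives $T_M+3\Delta<(l-1)\Delta$, and so $V_k(l)\ge cM$. The union bound over $k$ costs $Cm/M\le Cm^2/l$. This proves the first assertion. Applying it to successive blocks of $Cm^2$ steps gives the bound on $E\tau$.

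For $j\ge2$, the covariance of the events that steps $0$ and $j$ have mark $1$ is $\varepsilon^2\iint_{J_1^2}(p_{(j-1)\Delta}-1)$. By (2.3), the absolute values of these covariances sum to at most $C/(m^2\Delta)\le C$. The variance bound follows. $\square$

Let $u_k(y)$ be the probability, given $Y_0=y$, that the first of $Y_0,Y_1,\dots$ to lie in $\{1,\dots,k\}$ equals $k$. The next lemma says that a move made far above $k$ has little influence on this event. It is what keeps factors $\log m$ out of theorem 3.1.

**Lemma 4.2.** *For $y\ge k$ we have $\operatorname{Var}(u_k(Y_1)\mid Y_0=y)\le\beta(y-k)^2$, where $\beta(j)=C\exp(-cj^{1/4})$.*

*Proof.* Start $Y$ at $y>z$ and let $Y^*$ be its first value in $\{1,\dots,z\}$. We claim that for $L\ge1$,
$$P(Y^*=z)\ge c,\qquad P(Y^*<z-L)\le Ce^{-c\sqrt L}. \tag{4.4}$$
The diffusion now starts from the uniform law on $J_y$. Let $T_1$ be the first time that $X\le z/m$, and $T_{j+1}$ the first such time from $T_j+3\Delta$ on. At each $T_j$ make a trial, using a cell of index at most $z$ whose closure contains $X_{T_j}$. At $T_1$ this cell is $J_z$.

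Steps that begin before $T_1$ cannot have a mark $\le z$. If the first trial succeeds, then step $i+1$ has mark $z$, while step $i$ ends in $J_z$ and so can have no other mark. This proves the first inequality.

For the second, let $M=\lceil\sqrt L\rceil$. With probability at least $1-(1-c)^M$, a mark $\le z$ occurs by time $T_M+3\Delta$. Up to that time,
$$X\ge z/m-\sum_{j\le M}O_j,\qquad O_j=\sup_{s\le3\Delta}|X_{T_j+s}-X_{T_j}|.$$
The upper bound in (2.2) and the strong Markov property give $P(mO_j>v)\le Ce^{-cv}$. So the probability in question is at most $(1-c)^M+CMe^{-cL/M}$, and (4.4) follows.

Let $o_j\le1$ be the oscillation of $u_k$ on $\{y:y\ge k+j\}$, and take $z=k+j$. For $y\ge z$ we have $u_k(y)=E_yu_k(Y^*)$, where $Y^*=z$ if $y=z$. By (4.4), the variables $Y^*$ for two starting points can be coupled to agree with probability at least $c$. Hence
$$o_j\le(1-c)\,o_{j-L}+Ce^{-c\sqrt L},\qquad 1\le L\le j.$$
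Iterating with $L=\lceil\sqrt j\rceil$ held fixed gives $o_j\le C\exp(-cj^{1/4})$.

Finally let $y=k+j$ with $j\ge4$. By (4.4) with $z=y-1$, the event $Y_1<k+j/2$ has probability at most $Ce^{-c\sqrt j}$. Outside it, $|u_k(Y_1)-u_k(y)|\le o_{\lfloor j/2\rfloor}$. This proves the lemma, the case $j<4$ being trivial. $\square$

**Loops.** We write $+$ for the union of multisets and $|A|$ for the size of $A$. The product of two measures on finite multisets means their convolution, and power series such as the exponential are understood accordingly. Let $Q$ be the sum over $l\ge0$ of the laws of $\omega[l]$. The loop measure $\Lambda$ is the sum over $j\ge1$ of the images of
$$\frac1j\,p(y_1,y_2)\cdots p(y_{j-1},y_j)\,p(y_j,y_1)\,dy$$
under $y\mapsto\{y_1,\dots,y_j\}$. Let $B$ be the restriction of $Qe^{\Lambda/2}$ to multisets of size $n$. It is a finite measure, and $\bar B$ denotes its normalization.

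**Lemma 4.3.** *We have $d(\bar B,\{U_1,\dots,U_n\})\le C\delta^2$.*

*Proof.* The Gaussian process $\Phi=\sum_{k\ge0}\theta_k^{1/2}\zeta_k\varphi_k$ has covariance $p$, and $E\zeta_0\Phi(y)=1$. Expand $E\,\zeta_0^2\prod_{i\le n}\Phi(y_i)^2$ by Wick's formula. Each pairing consists of a path, possibly empty, that joins the two factors $\zeta_0$ through some of the $y_i$, and of cycles through the other points.

An ordered path through $l$ points arises in $2^l$ ways. The pairings of the other $j=n-l$ points contribute $2^j\sum_\pi2^{-\mathrm{cyc}(\pi)}\prod_ip(y_i,y_{\pi(i)})$, where $\pi$ runs over the permutations of these points and $\mathrm{cyc}(\pi)$ is the number of cycles. By the exponential formula for permutations, $B$ is therefore the image of
$$\frac1{2^nn!}\,E\Big[\zeta_0^2\prod_{i=1}^n\Phi(y_i)^2\Big]\,dy .$$
So $\bar B$ is the law of $n$ independent draws from the density $\Phi^2/\|\Phi\|_2^2$, after the law of $\Phi$ has been weighted by $\zeta_0^2\|\Phi\|_2^{2n}$.

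Write $\Phi=\zeta_0+\Phi_1$. By symmetry we may restrict to $\zeta_0>0$. For fixed $\Phi_1$, change variables from $\zeta_0$ to $\varrho=\|\Phi\|_2=(\zeta_0^2+\|\Phi_1\|_2^2)^{1/2}$. Then
$$\zeta_0^2\,\varrho^{2n}e^{-\zeta_0^2/2}\,d\zeta_0=e^{\|\Phi_1\|_2^2/2}\,\big(1-\|\Phi_1\|_2^2/\varrho^2\big)_+^{1/2}\,\varrho^{2n+2}e^{-\varrho^2/2}\,d\varrho .$$
The first factor on the right changes the variances $\theta_k$ into $\theta_k/(1-\theta_k)$, so it turns the law of $\Phi_1$ into that of $Z$. The function $\varrho^{2n+2}e^{-\varrho^2/2}$ is proportional to the density of $\chi$.

The mixing law in $\bar B$ is thus the law of $g$, weighted by $(1-\|\Psi\|_2^2)_+^{1/2}$. This weight differs from $1$ by at most $\|\Psi\|_2^2$. By (4.1), $E\|\Psi\|_2^2=E\|Z\|_2^2/(2n+1)\le C\delta^2$. $\square$

Expanding every factor $p$ by (4.2) puts marks on the steps of a loop. Accordingly
$$\Lambda=\Lambda_0+\Lambda_1+\dots+\Lambda_m,$$
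where $\Lambda_0$ comes from the loops without marks and $\Lambda_k$ from those whose smallest mark is $k$.

A *$k$-excursion* is the part of $\omega$ after one mark $k$, up to and including the next mark $k$. The $k$-excursions are i.i.d. and independent of what precedes them. Let $\nu_k$ be their law restricted to the event that no mark smaller than $k$ occurs. We use the same symbol for the image of $\nu_k$ on multisets.

Consider the loops with $j$ points and $i$ marks $k$. By cyclic invariance, instead of starting at any of the $j$ points with weight $1/j$, we may start after any of these $i$ marks with weight $1/i$. Therefore
$$\Lambda_k=\sum_{i\ge1}\nu_k^i/i,\qquad 1\le k\le m. \tag{4.5}$$
For $k\ge2$ the mass $\rho_k$ of $\nu_k$ is at most $1-c$. Indeed, after a mark $k$ the chain moves to $J_{k-1}$ and then produces a mark $k-1$ with probability at least $c$.

Let $S_0$ and $S_+$ be the unions of Poisson collections of multisets with intensities $\Lambda_0/2$ and $(\Lambda_2+\dots+\Lambda_m)/2$. We take $S_0$, $S_+$ and $\omega$ independent and put $S=S_0+S_+$.

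**Lemma 4.4.** *We have $E|S|\le Cm^2$ and $d\big(\bar B,\,S+\omega[n-|S|]\big)\le C\delta$.*

*Proof.* Let $\bar p^{(j)}$ be the $j$-th iterate of the kernel $p(x,y)-\varepsilon m1_{J_1}(x)1_{J_1}(y)$. Then $E|S|=\frac12\sum_j\int\bar p^{(j)}(x,x)\,dx$. For $j\le m^2$ the integrand is at most $p_{j\Delta}(x,x)\le Cm/\sqrt j$. For $j>m^2$ it is at most $P_x(\tau>j-m^2)\sup p_{m^2\Delta}$. The first assertion now follows from (2.2) and lemma 4.1.

Cutting a finite path at its marks $1$ gives
$$Q=Q^\circ+Q'(1-\nu_1)^{-1}Q''.$$
Here $Q^\circ$ comes from the paths without a mark $1$, and $Q'\nu_1^{v-1}Q''$ from those with exactly $v\ge1$ such marks. Let $B=B^\circ+B'$ be the corresponding decomposition of $B$.

We first show that $B^\circ$ is negligible. The mass that $e^{\Lambda/2}$ gives to size $j$ is the coefficient of $z^j$ in $\prod_{k\ge0}(1-z\theta_k)^{-1/2}$. It equals $D\,Ea_{j-R}$, where:

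- $D$ does not depend on $j$;
- $a_j\asymp(j+1)^{-1/2}$ are the coefficients of $(1-z)^{-1/2}$, with $a_j=0$ for $j<0$;
- $R$ has generating function $\prod_{k\ge1}\big((1-\theta_k)/(1-z\theta_k)\big)^{1/2}$.

By (4.1), $ER\le Cm^2$. So the mass of $B$ is $D\,E\sum_{l\ge0}a_{n-l-R}\ge cD\sqrt n$. Taking $R$ independent of $\tau$, the mass of $B^\circ$ is
$$D\,E\sum_{0\le l<\tau}a_{n-l-R}\le CD\Big(\frac{E\tau}{\sqrt n}+\sqrt n\,P(\tau+R>n/2)\Big)\le CD\sqrt n\,\delta^2 .$$

Next we identify $B'$. By (4.5), $e^{\Lambda_1/2}=(1-\nu_1)^{-1/2}$. Multiplication by this measure turns $Q'(1-\nu_1)^{-1}Q''$ into $Q'(1-\nu_1)^{-3/2}Q''$. In other words, it gives a path with $v$ marks $1$ a weight proportional to
$$w(v)=\Gamma(v+\tfrac12)/\Gamma(v),\qquad w(0)=0.$$
The remaining factor $e^{(\Lambda-\Lambda_1)/2}$ is proportional to the law of $S$. So $B'$ is proportional to the law of $S+\omega[n-|S|]$ weighted by $w(V)$, where $V=V_1(n-|S|)$.

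Put $\bar v=\varepsilon n/m$. Since $|w(v)-\sqrt v|\le C$ and $EV_1(l)=\varepsilon(l-1)_+/m$, lemma 4.1 gives
$$E\Big|\frac{w(V)}{\sqrt{\bar v}}-1\Big|\le\frac{E|V-\bar v|}{\bar v}+\frac C{\sqrt{\bar v}}\le\frac{C\sqrt n+(E|S|+1)/m}{\bar v}+\frac C{\sqrt{\bar v}}\le C\delta .$$
Together with the bound for $B^\circ$, this proves the second assertion. $\square$

**Removing the loops.** By lemmas 4.1 and 4.4 we can choose an integer $N\asymp n/m$ such that the event
$$\mathcal E=\big\{|S|\le n/2,\ \min_kV_k(\lfloor n/2\rfloor)\ge N\big\}$$
has probability at least $1-C\delta^2$. We first insert the loops that make up $S_+$ into the path, each at its smallest mark.

**Lemma 4.5.** *We have $d\big(S+\omega[n-|S|],\ S_0+\omega[n-|S_0|]\big)\le C\delta$.*

*Proof.* Define a Markov jump process on marked sequences as follows. For $k\ge2$ and $i\ge1$, strings of $i$ excursions arrive with intensity $\nu_k^{\otimes i}/(2i)$. When one arrives, choose $v$ uniformly from $\{1,\dots,N\}$ and insert the string directly after the $v$-th mark $k$ of the current sequence. The total jump rate is finite and does not depend on the state.

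Run this process for one unit of time, starting from $\omega$, and call the result $\omega'$. By (4.5) we may take $S_+$ to be the multiset of inserted points. On $\mathcal E$, every insertion takes place before the last point of the original $\omega[\lfloor n/2\rfloor]$. Hence on $\mathcal E$,
$$S+\omega[n-|S|]=S_0+\omega'[n-|S_0|].$$
Since $S_0$ is independent of $\omega'$, it suffices to prove that $d(\omega',\omega)\le C\delta$.

Let $\mathbf P$ be the law of $\omega$. Let $\xi_v^k$ be the indicator that the $v$-th $k$-excursion has no mark smaller than $k$. For fixed $k$ these are independent Bernoulli variables with mean $\rho_k$. Because the $k$-excursions are i.i.d., insertion after the $v$-th mark $k$ maps $\mathbf P\otimes\nu_k^{\otimes i}$ to the measure $\xi^k_v\cdots\xi^k_{v+i-1}\,\mathbf P$. So if $\mathcal A$ is the generator of the jump process, the signed measure $\mathbf P\mathcal A$ has the $\mathbf P$-density
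$$H=\frac1{2N}\sum_{k=2}^m\sum_{v=1}^N\sum_{i\ge1}\frac1i\big(\xi^k_v\cdots\xi^k_{v+i-1}-\rho_k^i\big).$$
Now $\mathbf Pe^{\mathcal A}-\mathbf P=\int_0^1(\mathbf P\mathcal A)e^{s\mathcal A}ds$, and Markov kernels contract the variation norm. Therefore $d(\omega',\omega)\le E|H|$.

To bound $H$ we write it as a martingale sum. Telescoping the products gives
$$2NH=\sum_{k=2}^m\sum_{v\ge1}\alpha_v^k(\xi_v^k-\rho_k),\qquad \alpha_v^k=\sum_{j\le v\wedge N}\xi_j^k\cdots\xi_{v-1}^k\sum_{i>v-j}\frac{\rho_k^{\,i-1-(v-j)}}i,$$
where empty products equal $1$. Since $\rho_k\le1-c$, the $L^2$-norm of $\alpha_v^k$ is at most $C\sum_{j\le v\wedge N}\rho_k^{(v-j)/2}$. Thus
$$\sum_{v\ge1}E(\alpha_v^k)^2\le CN. \tag{4.6}$$

Let $s_v^k$ be the time of the $v$-th visit of $Y$ to $k$, and $\bar s_v^k$ the first later time at which $Y\le k$. The function $u_k$ is harmonic above $k$, equals $1$ at $k$ and vanishes below $k$. Moreover $E(u_k(Y_1)\mid Y_0=k)=\rho_k$. Hence
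$$\xi_v^k-\rho_k=\sum_{s_v^k\le s<\bar s_v^k}\eta_s^k,\qquad \eta_s^k=u_k(Y_{s+1})-E\big(u_k(Y_{s+1})\mid Y_s\big).$$
Put $A_s^k=\alpha_v^k$ if $s_v^k\le s<\bar s_v^k$, and $A_s^k=0$ if there is no such $v$. This variable is bounded, is determined by $Y_0,\dots,Y_s$, and vanishes unless $Y_s\ge k$.

We have $2NH=\sum_s\sum_kA_s^k\eta_s^k$, and the inner sums are martingale differences in $s$. Lemma 4.2, the conditional Minkowski inequality and the Cauchy–Schwarz inequality give
$$E(2NH)^2\le\sum_sE\Big(\sum_{k\le Y_s}A_s^k\,\beta(Y_s-k)\Big)^2\le C\sum_sE\sum_{k\le Y_s}(A_s^k)^2\,\beta(Y_s-k),$$
where we used that $\sum_j\beta(j)\le C$.

Since the invariant law of $Y$ is uniform, the mean number of visits to any state during a cycle from $k$ to $k$ is $1$. By the strong Markov property at $s_v^k$ and (4.6), the right-hand side is at most
$$C\sum_k\sum_vE(\alpha_v^k)^2\sum_{j\ge0}\beta(j)\le CmN.$$
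So $EH^2\le Cm/N\le C\delta^2$. $\square$

The loops without marks cannot be inserted in this way. We hide their points in a Poisson process that is contained in the sample.

**Lemma 4.6.** *We have $d\big(S_0+\omega[n-|S_0|],\ \omega[n]\big)\le C\delta$.*

*Proof.* Cut $\omega$ after every mark, and let stack $k$ be the sequence of blocks that follow a mark $k$. Each stack is i.i.d. The stacks and the initial block are independent, and together they determine $\omega$. With probability $\varepsilon$, a block in stack $k$ is a *singleton*: one uniform point of $J_k$, followed by the mark $k$.

Let $N_1,\dots,N_m$ be Poisson variables with mean $N/2$, independent of each other and of everything else. Remove from $\omega$ the singletons among the first $N_k$ blocks of stack $k$, for every $k$. Call the removed points $\Pi$ and the remaining sequence $\omega^\circ$. This sequence is determined by the initial block and the reduced stacks. By Poisson thinning, $\Pi$ is therefore independent of $\omega^\circ$, and it is a Poisson process on $[0,1]$ with intensity $\gamma=\varepsilon mN/2\asymp n$.

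By Chebyshev's inequality, $P(\max_kN_k>N)\le2m/N\le C\delta^2$. On $\mathcal E\cap\{\max_kN_k\le N\}$ we have
$$\omega[n]=\Pi+\omega^\circ[n-|\Pi|],\qquad S_0+\omega[n-|S_0|]=(\Pi+S_0)+\omega^\circ[n-|\Pi+S_0|].$$
So it suffices to prove that $d(\Pi+S_0,\Pi)\le C\delta$.

By the Mecke formula, the convolution of the law of $\Pi$ with $\Lambda_0$ has density $\sum_{j\ge1}\Xi_j/j$ relative to the law of $\Pi$, where
$$\Xi_j=\gamma^{-j}\sum_{y_1,\dots,y_j\in\Pi\text{ distinct}}r(y_1,y_2)\cdots r(y_j,y_1).$$
Apply the generator argument of the previous proof to the process that adds loops with intensity $\Lambda_0/2$. It gives
$$d(\Pi+S_0,\Pi)\le\sum_{j\ge1}E|\Xi_j-E\Xi_j|. \tag{4.7}$$

The variance formula for Poisson U-statistics ([11], chapter 12) states that
$$\operatorname{Var}\Xi_j=\sum_{i=1}^ji!\binom ji^2\gamma^{-i}\int r_{j,i}^2 .$$
Here $r_{j,i}$ is obtained by symmetrizing the cyclic product of $j$ factors $r$ and integrating out $j-i$ variables. It is an average of cyclic products of $i$ iterates of $r$ whose orders add up to $j$.

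By (4.2), the iterate of order $l$ is at most $Cm(1-\varepsilon)^l$. Hence
$$r_{j,i}\le(Cm)^i(1-\varepsilon)^j,\qquad\int r_{j,i}=E\Xi_j\le Cm(1-\varepsilon)^j.$$
Using $i!\binom ji^2\le j^{2i}/i!$ we find
$$\operatorname{Var}\Xi_j\le Cm(1-\varepsilon)^{2j}\big(e^{Cj^2m/n}-1\big).$$
For $j\le j_0=\sqrt{n/m}$ this is at most $Cj^2(1-\varepsilon)^{2j}\delta^2$, so these terms contribute at most $C\delta$ to (4.7). The other terms contribute at most
$$2\sum_{j>j_0}E\Xi_j\le Cm(1-\varepsilon)^{j_0}\le Cm/j_0^2=C\delta^2.\qquad\square$$

Theorem 3.1 follows from lemmas 4.3, 4.4, 4.5 and 4.6 and the triangle inequality.

### 4.2 Proof of corollary 3.2 and theorem 3.3

We return to the original coordinates.

**Lemma 4.7.** *For $\Delta\le1$ and $t\ge2$ we have $P\big(\|g-1\|_\infty>C\sqrt{(\log t)/t}\big)\le C/t$. If $\Delta\to0$ and $t\to\infty$, then $\|\sqrt t(g-1)-G\|_\infty\to0$ in probability.*

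*Proof.* The $k$-th coefficient of $\sqrt{2\Delta}\,Z$ is that of $G$ multiplied by $(\Delta\lambda_k/(e^{\Delta\lambda_k}-1))^{1/2}$. This factor lies in $[0,1]$ and tends to $1$ as $\Delta\to0$.

By (2.1), both $\sqrt{2\Delta}\,Z$ and $G-\sqrt{2\Delta}\,Z$ have increments with variance at most $C|x-y|$. Both have $\mu$-integral zero, so their supremum norms are bounded by their oscillations. Dudley's entropy bound and Gaussian concentration give
$$P(\sqrt\Delta\,\|Z\|_\infty>v)\le Ce^{-cv^2}.$$
Dudley's bound also shows that $G-\sqrt{2\Delta}\,Z$ is equicontinuous in probability, uniformly in $\Delta$. Each of its increments tends to $0$ in $L^2$ by dominated convergence. Hence it tends to $0$ uniformly, in probability.

Now $\sqrt t\,\Psi=\sqrt\Delta\,Z\cdot\sqrt n/\chi$, where $\chi^2/n\to2$ in probability and $P(\chi^2<n)\le C/n$. Moreover $\|g-1\|_\infty\le2\|\Psi\|_\infty+\|\Psi\|_\infty^2$, and $\|g-1-2\Psi\|_\infty\le C\|\Psi\|_\infty^2$ when $\|\Psi\|_\infty\le1$. Both assertions follow. $\square$

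Corollary 3.2 follows from theorem 3.1 and the first assertion of the lemma, by conditioning on $g$.

To prove theorem 3.3 we may, by theorem 3.1, take $\tilde\mu_n$ to be the empirical measure of $U_1,\dots,U_n$. Put $\mathbb N_n=\sqrt t(\tilde\mu_n-g\mu)$. Since $\mathcal F$ is bounded in $L^1(\mu)$, lemma 4.7 gives
$$\sqrt t(\tilde\mu_n-\mu)=G\mu+\mathbb N_n+o_P(1)\quad\text{in }\ell^\infty(\mathcal F).$$
The term $G\mu$ is tight, being a continuous image of a random element of $C[0,1]$.

With probability tending to $1$ we have $1/2\le g\le2$. On this event the conditional variance of $\mathbb N_n\psi$ is at most $2\Delta\|\psi\|_2^2$. So the finite-dimensional distributions of $\mathbb N_n$ converge to zero. If $\sqrt t(\tilde\mu_n-\mu)$ has a tight weak limit, then $\mathbb N_n$ is asymptotically tight, and hence $\|\mathbb N_n\|_{\mathcal F}\to0$ in probability. Conversely, if $\|\mathbb N_n\|_{\mathcal F}\to0$ in probability, the limit exists and equals $G\mu$.

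It remains to show that $\|\mathbb N_n\|_{\mathcal F}\to0$ in probability is equivalent to (3.2). For a probability measure $\nu$, let $D_\nu$ be $\sqrt t$ times the $\|\cdot\|_{\mathcal F}$-distance between $\nu$ and the empirical measure of $n$ independent draws from $\nu$. We claim that for each $\eta>0$ and all large $n$,
$$P(D_\nu>\eta)\le128\,P(D_{\nu'}>\eta/32)\qquad\text{whenever }\nu\le2\mu\text{ and }\nu\le2\nu'. \tag{4.8}$$
Applying this conditionally on $g$, to the pairs $(\mu,g\mu)$ and $(g\mu,\mu)$, gives the equivalence.

To prove (4.8), let $\Sigma_j^\nu=(\sqrt t/n)\sum_{i\le j}(\delta_{y_i}-\delta_{y_i'})$, where the pairs $(y_i,y_i')$ are independent with law $\nu\otimes\nu$. The variances of the individual coordinates tend to $0$ uniformly over $\mathcal F$ and $\nu\le2\mu$. So symmetrization, followed by a split into eight blocks, gives for large $n$
$$P(D_\nu>\eta)\le2P(\|\Sigma_n^\nu\|_{\mathcal F}>\eta/2)\le16\max_{j\le\lceil n/8\rceil}P(\|\Sigma_j^\nu\|_{\mathcal F}>\eta/16).$$

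The measure $\nu'\otimes\nu'$ is a mixture of $\nu\otimes\nu$, with weight $1/4$, and another symmetric law. For large $n$, with probability at least $1/2$, at least $\lceil n/8\rceil$ of $n$ pairs come from the first component. Given which pairs these are, $\Sigma_n^{\nu'}$ is the sum of a copy of $\Sigma_j^\nu$ and an independent symmetric term. Hence
$$P(\|\Sigma_j^\nu\|_{\mathcal F}>\eta/16)\le4P(\|\Sigma_n^{\nu'}\|_{\mathcal F}>\eta/16)\le8P(D_{\nu'}>\eta/32).$$
This proves (4.8), and with it theorem 3.3.

### 4.3 Proof of theorem 3.4

Write $h=h_n$ and $K_h=K(\cdot/h)/h$, so that the centring in the theorem is $K_h*f$. By theorem 3.1 we may compute $\tilde f_{n,h}$ from $U_1,\dots,U_n$. Put
$$\mathbb N_n=\sqrt t\,\big(\tilde f_{n,h}-K_h*(fg)\big).$$
By lemma 4.7 and the continuity of $fG$,
$$\sqrt t\,(\tilde f_{n,h}-K_h*f)=fG+\mathbb N_n+o_P(1)\quad\text{in }\ell^\infty(I). \tag{4.9}$$
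The estimates below are conditional on $g$, and uniform over $1/2\le g\le2$.

Suppose that (3.3) holds. The translates of $K$ form a bounded class of VC type. The maximal inequality for such classes ([7], sections 3.5 and 3.6) shows that, for independent draws from a bounded density, the expected supremum of the centred kernel estimator is at most $C(\sqrt\kappa+\kappa)$, where $\kappa=\log(1/h)/(nh)$. Condition (3.3) says that $t\kappa\to0$. So $\sup_I|\mathbb N_n|\to0$ in probability, and (4.9) gives the convergence.

Conversely, suppose that the convergence holds, but that $h/\Delta\le M\log(1/h)$ along a subsequence, for some $M<\infty$. By (4.9), $\mathbb N_n$ is asymptotically equicontinuous on $I$.

Fix an interval $I'\subseteq I$ of positive length. Choose points $z_j\in I'$, at least $c|I'|/h$ in number, for which the functions $K_h(z_j-\cdot)$ have disjoint supports. The vector $(K_h(z_j-U_i))_j$ is nonnegative and has at most one nonzero coordinate, so it is negatively associated. Sums of independent negatively associated vectors are negatively associated [5], so the same holds for $(\tilde f_{n,h}(z_j))_j$. In particular, the probability that all its coordinates lie above given levels is at most the product of the individual probabilities, and likewise for lying below. Passing to a further subsequence, we are in one of two cases.

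*The sequence $nh$ is bounded.* Then $P(\tilde f_{n,h}(z_j)=0)\ge(1-Ch)^n$ is bounded away from $0$. So with probability tending to $1$ the estimator vanishes at some $z_j$. The left-hand side of (4.9) then has norm at least $c\sqrt t$, which is a contradiction.

*The sequence $nh$ tends to infinity.* The variable $nh\,\mathbb N_n(z_j)/\sqrt t$ is a sum of independent, centred, uniformly bounded terms, with variance $s^2\asymp nh$. By the central limit theorem, $P(\mathbb N_n(z_j)\le0)\to1/2$ uniformly in $j$.

By Kolmogorov's converse exponential inequality ([12], lemma 8.1), such a sum exceeds $y$ with probability at least $c\exp(-Cy^2/s^2)$, provided that $s$ is large and $0\le y\le cs^2$. We apply this with $y=\eta nh/\sqrt t$, which is $o(s^2)$. If $\eta>0$ is small enough, depending on $M$ but not on $I'$, we obtain
$$P(\mathbb N_n(z_j)>\eta)\ge c\exp(-C\eta^2h/\Delta)\ge c\sqrt h .$$
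With probability tending to $1$, the process $\mathbb N_n$ therefore takes on $I'$ both a value at most $0$ and a value above $\eta$. Since $I'$ can be arbitrarily short, this contradicts asymptotic equicontinuity. The proof of theorem 3.4 is complete.
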